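# The Price of Ties: Near-Optimal Ranking and Learning of δ-MNLs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the δ-MNL model, a user with logit utilities reports a tie unless one item beats the rest of the slate by more than a threshold δ. Chierichetti, Kumar, Re, and Tomkins showed that a well-placed third item, a *pivot*, can make two close items much easier to compare. Placing their pivot requires knowing the values of the items. We study $n$ items with unknown values and adaptively chosen slates, and obtain query bounds that are tight up to polylogarithmic factors.

For ranking items with distinct values, we give a formula for the query complexity of every instance, under every limit on the slate size. One algorithm attains it without knowing δ, the values, or any pivot. The lower bound holds even if the instance is known up to one transposition.

For learning the choice distribution of every slate to error ε, with δ known, the worst-case complexity is $\tilde\Theta(n\min\{n,e^\delta\}/\epsilon^2)$. For fixed small ε, predicting only the slates of size at most $K$ takes $\tilde\Theta(n\min\{n,e^\delta,K+e^{\delta/2}\})$ queries.

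**Keywords:** discrete choice, ties, multinomial logit, query complexity

## 1 Introduction

A platform that asks its users to choose between two similar products will often be told that they look the same. Luce [8] explained such answers by a just noticeable difference δ, and observed that a third item can reveal a preference that a direct comparison misses. Adding this threshold to the multinomial logit (MNL) gives the δ-MNL [7], known for pairs as the Rao–Kupper model [10]. In it, two similar items are told apart only once in about $e^\delta$ trials.

Chierichetti, Kumar, Re, and Tomkins [3] turned Luce's observation into a statistical gain. Their Theorem 8 shows that comparing two items with a pivot at distance about δ from both can save an arbitrarily large factor. Their pivot, however, is manufactured from the values being compared. A platform has only its catalog, and does not know where any item in it lies. Searching the catalog can be expensive: by their Theorem 6, finding the best item of a single noiseless user can take $\Omega(n^2)$ comparisons. What do ties cost, once the search for pivots is paid for?

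**Ranking with unknown pivots.** Let the base values be $u_1>\dots>u_n$, and allow slates of size at most $m$. There are two natural ways to probe an item. We can ask whether an item $c$ beats it, which is most informative when its value is near $u_c-\delta$. Or we can ask whether it beats a set $T$ of at most $m-1$ items, which is most informative near $\ln\sum_{c\in T}e^{u_c}+\delta$. Let $r_k$ be the distance from $[u_{k+1},u_k]$ to the nearest of all these *levels*. We show that ranking takes

$$H_m=\sum_{k=1}^{n-1}\frac{e^{r_k}}{\min\{1,u_k-u_{k+1}\}^2}$$

queries on every instance, up to a factor polylogarithmic in $H_m$. Thus each adjacent pair is charged as if its best pivot were known, and no other use of slates does substantially better. (See Section 4.)

The obstacle is a circularity: finding pivots needs a ranking, and ranking needs pivots. We resolve it one scale at a time. If all ranks are known to within $b$, then pivots can be located to within $O(b)$ positions. To halve $b$, we only need to compare items that are $\Omega(b)$ ranks apart. Such items either have many useful pivots, or are far enough apart to pay for trying many candidates.

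**Can ties be useful?** The formula shows that ties never speed up ranking by more than polylogarithmic factors. It also shows that a well-spread catalog removes their cost, even when δ is linear in $n$. Finally, slates of size $m$ can beat pairs by a factor of order $m$, because many inferior items can act together as one pivot. Without ties, larger slates bring no such gain [11].

**Learning the choice distributions.** We next ask for the distribution of every slate, including its probability of a tie. Without ties, $O(n\log n)$ queries suffice for fixed accuracy [2]. For known δ and fixed small error, we determine the worst-case cost with ties, allowing queries of any size. (See Section 5.)

| Slates to be predicted | Queries |
|---|---|
| Pairs | $\tilde\Theta(n\min\{n,e^{\delta/2}\})$ |
| Size at most $K$ | $\tilde\Theta(n\min\{n,e^\delta,K+e^{\delta/2}\})$ |
| All | $\tilde\Theta(n\min\{n,e^\delta\})$ |

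For all slates we also obtain the optimal dependence on the error. In the first row, indirect comparisons halve the effective threshold, with no assumption that good pivots exist. The last row has a different cause: a tie does not reveal which item blocked the leader.

All our results concern the δ-MNL, that is, System 1 of [3] with Gumbel noise. We do not address arbitrary RUMs-with-Ties, or the instance complexity of finding only the best item.

## 2 Related work

**Ranking without ties.** Ren, Liu, and Shroff [11] give nearly matching bounds for exact ranking, including the case $\delta=0$ of our formula. Their algorithm is governed by the bias of direct comparisons, which ties can make exponentially small. Falahatgar et al. [4] show that approximate ranking can need $\Omega(n^2)$ comparisons under strong stochastic transitivity alone.

**Ranking through other items.** Heckel et al. [6] compare items through their performance against random opponents. The closest result to ours is by Saad, Verzelen, and Carpentier [12]. They rank the rows $P_k$ of a monotone matrix with $n$ columns using $\tilde O(\sum_k n/\|P_k-P_{k+1}\|_2^2)$ samples. We borrow their trade-off between the number of opponents tried and the precision of each trial. Their algorithm does not exploit the order of the columns, and their bound is quadratic on instances where ours is nearly linear. Noiseless relatives of our problem are bipartite sorting [5] and learning half graphs [9].

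**Learning choice models.** Chierichetti et al. [2] learn an MNL on all slates. Section 5.1 follows their plan of grouping similar items and chaining estimated ratios. One of our lower bounds uses Assouad's method [13], and is modeled on the quadratic cost of learning a distribution from one bit per sample [1].

**Information in ties.** That ties can move the most informative comparison away from equal utilities is also studied in [14].

## 3 Preliminaries

**The δ-MNL.** Let $n\ge2$ and $\delta\ge0$. Item $i\in[n]$ has *base value* $u_i$ and *weight* $w_i=e^{u_i}$. Write $w(T)=\sum_{c\in T}w_c$ and $\theta=e^\delta$. A user adds independent standard Gumbel noise to the base values. She chooses an item of the slate $S$ if it exceeds all the others by more than δ, and otherwise returns $\perp$. Thus

$$D_S(i)=\frac{w_i}{w_i+\theta\,w(S\setminus i)},\qquad D_S(\perp)=1-\sum_{i\in S}D_S(i).$$

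If $t$ is a heaviest item of $S$, each other item has at most half the total weight, so

$$D_S(c)\le \frac{2w_c}{\theta\,w(S)}\qquad(c\ne t).\tag{1}$$

A *query* names a slate $S$ with $|S|\ge2$ and returns an independent sample of $D_S$. We write $C$ for a sufficiently large absolute constant and $\rho\in(0,1/3]$ for the allowed failure probability.

**Measurements.** The *angle* of an event of probability $p$ is $\arcsin\sqrt p$.

**Lemma 1.** *The empirical angle from $N$ samples errs by more than η with probability at most $2e^{-N\eta^2}$.*

*Proof.* If the angles of $p$ and $q$ differ by η, Jensen's inequality gives

$$\mathrm{KL}(q\|p)\ge-2\ln\left(\sqrt{pq}+\sqrt{(1-p)(1-q)}\right)=-2\ln\cos\eta\ge\eta^2.$$

Apply the Chernoff bound to each tail. ∎

To *measure* an angle with *accuracy* η, an algorithm uses $\lceil\eta^{-2}\ln(8t^2/\rho)\rceil$ queries, if this is its $t$-th measurement. All measurements are then accurate except with probability at most $\rho/2$. In the analysis we replace any inaccurate measurement by the true angle. This changes the execution only on that exceptional event.

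**Definition 1 (Pivots).** *A* lower pivot *is a non-empty set $T$; its* level *is $\ln w(T)+\delta$, and $i\notin T$* passes *it if $i$ wins $T\cup\{i\}$. An* upper pivot *is an item $c$; its level is $u_c-\delta$, and $i\ne c$ passes it if $c$ does not win $\{i,c\}$. A pivot of either kind is* simple *if it consists of one item.*

In both cases, $i$ passes a pivot of level $v$ with angle $\psi(u_i-v)$, where

$$\psi(z)=\arctan e^{z/2},\qquad \tfrac14e^{-|z|/2}\le\psi'(z)\le\tfrac14.\tag{2}$$

## 4 Ranking with unknown pivots

In this section the values are distinct, and queries have size at most $m$, where $2\le m\le n$. For the analysis, we name items by rank, so $u_1>\dots>u_n$. Let $V$ be the set of levels of all upper pivots and of all lower pivots with at most $m-1$ items. Define

$$I_k=[u_{k+1},u_k],\qquad \Delta_k=u_k-u_{k+1},\qquad r_k=\operatorname{dist}(I_k,V),$$

$$c_k=\frac{e^{r_k}}{\min\{1,\Delta_k\}^2},\qquad H_m=\sum_{k=1}^{n-1}c_k.$$

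**Theorem 1.** *There is an algorithm, given only $n$, $m$, and ρ, that with probability at least $1-\rho$ outputs the true ranking after $O(H_m\log^6(nH_m/\rho))$ queries of size at most $m$.*

**Theorem 2.** *Fix an instance $D$, and let $D^{(k)}$ be obtained by exchanging the values of $k$ and $k+1$. Suppose an algorithm uses queries of size at most $m$ and ranks each of $D,D^{(1)},\dots,D^{(n-1)}$ correctly with probability at least $2/3$. Then it makes $\Omega(H_m)$ queries in expectation on $D$.*

### 4.1 Comparing two items

A *test* of two items measures, with accuracy η, the angles with which they pass a common pivot. If the results differ by more than $2\eta$, it *records* that the item with the larger angle is better. The *direct test* does the same with their angles of winning against each other. Every recorded relation is correct.

Let $i<j$, $I=[u_j,u_i]$, and $\Delta=u_i-u_j$. A pivot whose level is at distance $d$ from $I$ gives a test of *strength*

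$$g=e^{-d}\min\{1,\Delta\}^2.$$

Some subinterval of $I$ of length $\min\{1,\Delta\}$ lies within $d+1$ of this level. By (2), the two angles differ by at least $\sqrt g/7$, so accuracy $\sqrt g/30$ suffices to record the order. The angles of the direct test differ by at least $\psi(\Delta-\delta)-\psi(-\delta)$. We may therefore assign it the strength of the level $u_j+\delta$.

Suppose that we have a list σ of all items in which each is within $b\ge1$ positions of its rank. Then σ, and every sublist of it, has the following property.

> **(P)** An item that precedes another by at least $2b$ positions is the heavier of the two.

In any such sublist, each item's position is within $2b$ of its rank in the sublist.

**Algorithm 1.** Compare$(x,z,B)$, given σ, $b$, and a power of two $B$.

1. Delete $x$ and $z$ from σ to obtain $L_1,\dots,L_{n-2}$. Form three sequences indexed by position $y$: the upper pivots $L_y$; the lower pivots $\{L_y\}$; and the lower pivots $T_y=\{L_y,\dots,L_{y+m-2}\}$, truncated at the end of the list.
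2. Call a pivot *high* if the angle with which $x$ passes it, measured with accuracy $1/10$, is below $\pi/4$. Otherwise call it *low*. By convention, position $0$ is high and position $n-1$ is low. In each sequence, use binary search to find a high position $y$ followed by a low position $y+1$.
3. From each of the first two sequences, put the pivots within $5b$ positions of its $y$ into a *pool*. From the third, keep $T_y$ and $T_{y+1}$.
4. For $t=1,2,4,\dots,B$, repeat the following $t$ times. With accuracy $\sqrt{t/B}/30$, test $x$ and $z$ directly, with $T_y$, with $T_{y+1}$, and with a uniformly random member of the pool. Skip pivots that do not exist.

The pool has at most $22b$ members. Since $\psi(1)-\pi/4=\pi/4-\psi(-1)>1/10$, a high pivot has level above $u_x-1$, and a low pivot has level below $u_x+1$.

**Lemma 2.** *Let $\{x,z\}=\{i,j\}$. Fix one of the two sequences of simple pivots, and let $A$ be the set of its members with level within $1$ of $I$. The pool contains at least $\min\{|A|,b\}$ members of $A$. If $A$ is empty and $n>2$, the pool contains a member of the sequence whose level is closest to $I$.*

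*Proof.* Rank the sequence by decreasing level, and let $a$ levels exceed $u_i+1$. Then $A$ occupies ranks $a+1,\dots,a+|A|$. The high pivot at position $y$ has rank at most $a+|A|$, and the low pivot at $y+1$ has rank at least $a+1$. Hence

$$a-2b\le y\le a+|A|+2b.$$

This also holds when the search ends at a conventional position. If $A$ is non-empty, at least $\min\{|A|,b\}$ of its ranks are within $3b$ of $y$. If $A$ is empty, ranks $a$ and $a+1$ are. The corresponding positions are within $5b$ of $y$. ∎

The next lemma is the main step. Its budget does not grow with $b$.

**Lemma 3.** *Let $\{x,z\}=\{i,j\}$. Suppose that $s\ge\max\{1,b/32\}$ of the indices $k\in[i,j)$ have $c_k\le\tau$. Let $\Lambda=1+\ln(n\tau)$. If $B\ge C\Lambda^2\tau$, Algorithm 1 records the order of $i$ and $j$ with probability at least $1/2$.*

*Proof.* Suppose that one repetition includes a test of strength at least $g$ with probability at least $q$. Taking $t\in[1/q,2/q)$ shows that $B\ge2/(qg)$ suffices. So we need $qg=\Omega(1/(\Lambda^2\tau))$.

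Call the $s$ indices *good*. Put $r=\operatorname{dist}(I,V)$ and $\gamma=\sqrt{e^r/\tau}$. A good $k$ has $r\le r_k\le\ln\tau$ and $\min\{1,\Delta_k\}\ge\gamma$. In particular, $\gamma\le1$ and $\Delta\ge s\gamma$.

Let $r_0=\max\{0,\delta-\Delta\}$. If $r_0\le r$, the direct test has strength at least $e^{-r}\gamma^2=1/\tau$, and we are done. So assume $r_0>r$. Every pivot involving $i$ or $j$ has level at distance at least $r_0$ from $I$.

Let $N$ be the number of simple pivots with level in $I$. Every level is within $\ln n$ of a simple one. Hence each good $I_k$ is within Λ of one of these $N$ levels, or of an endpoint of $I$. At most $2\Lambda/\gamma+2\le4\Lambda/\gamma$ good intervals come within Λ of any one point. Thus $s\gamma\le4\Lambda(N+2)$, and

$$\min\{1,\Delta\}\ge\max\left\{\gamma,\ \frac{s\gamma}{4\Lambda(N+2)}\right\}.\tag{3}$$

*Case 1: $N\ge1$.* Here $r=0$. One sequence has at least $N/2$ levels in $I$. By Lemma 2, we can take

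$$q=\min\{1,N/b\}/44,\qquad g=\min\{1,\Delta\}^2/e.$$

If $N\ge b$, use the first bound in (3) twice. Otherwise use each bound once. Either way, $qg=\Omega(\gamma^2/\Lambda)=\Omega(1/(\Lambda\tau))$.

*Case 2: $N=0$.* Now (3) gives $\min\{1,\Delta\}\ge b\gamma/(256\Lambda)$. We claim that Step 3 keeps a pivot within $r'=r+\ln(8b)$ of $I$. This suffices, since we can then take $q=1/(22b)$ and $g=\Omega(b/(\Lambda^2\tau))$.

If a simple pivot avoiding $i,j$ is within $r'$ of $I$, Lemma 2 proves the claim. Assume that none is, and put $\mu=w_je^{-r}/\theta$. Each item $c\ne i,j$ is then either *light*, with $w_c<\mu/(8b)$, or *heavy*, with $u_c+\delta>u_i+r'$. The distance $r$ is attained by a lower pivot $T^*$ avoiding $i,j$. It consists of at most $m-1$ light items, and $w(T^*)\ge\mu$.

Consider the position $y$ found in the third sequence, with $T_{n-1}=\varnothing$. Since $\theta w(T_{y+1})<e^{u_x+1}$, all items of $T_{y+1}$ are light.

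If $y\ge1$ and $L_y$ is light, then

$$e^{u_x-1}<\theta w(T_y)\le w_j+\theta w(T_{y+1})<(1+e)e^{u_x}.$$

So $T_y$ is within $2\le r'$ of $I$.

Otherwise, $y=0$ or $L_y$ is heavy. By (P), fewer than $2b$ light items occupy positions up to $y$. The remaining light items form a sublist that begins with $T_{y+1}$, and its $m-1$ heaviest members lie in its first $m-1+2b$ positions. Therefore

$$\mu\le w(T^*)\le w(T_{y+1})+4b\cdot\frac{\mu}{8b}.$$

The level of $T_{y+1}$ thus lies between $u_j-r-\ln2$ and $u_x+1$, which proves the claim. ∎

### 4.2 Algorithm

We maintain the transitive closure $Q$ of the recorded relations.

**Algorithm 2.** For $b=2^{\lceil\log_2n\rceil},\dots,4,2,1$, run the following phase. Then output $Q$.

1. Fix a linear extension σ of $Q$ and cut it into blocks of $b$ consecutive positions, the last possibly shorter. The *window* of a block is the set of items within $4b$ positions of it.
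2. For each block, run rounds with $B=1,2,4,\dots$, until each item of the block is incomparable in $Q$ with at most $b/2$ others. A round repeats the following $\lceil C\ln(n/\rho)\rceil$ times: choose $z$ uniformly from the window, and run Compare$(x,z,B)$ for every other $x$ in the window.

*Proof of Theorem 1.* At the start of a phase, each item is incomparable with at most $b$ others. Its position in σ is therefore within $b$ of its rank. After the last phase, $Q$ is the true total order. It remains to bound the cost.

Fix a block. Let $i<j$ be incomparable at the start of the phase, with one of them in the block. Every item between them is incomparable with $i$ or with $j$, so $j-i\le2b$. Hence all of $i,\dots,j$ are in the window, which has at most $9b$ items. The block is finished once all such pairs with $j-i>b/4$ are ordered.

Let $\mathcal K$ be the set of indices $k\in[n-1]$ within $3b$ of a position of the block; it contains $[i,j)$. Put

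$$s_0=\max\{1,b/16\},\qquad \tau=\frac2{s_0}\sum_{k\in\mathcal K}c_k.$$

Fewer than $s_0/2$ indices of $\mathcal K$ have $c_k>\tau$. So Lemma 3 applies to any two of $i,\dots,j$ whose ranks differ by at least $s_0$.

Consider the first round with $B\ge C\Lambda^2\tau$, and a pair with $j-i>b/4$. If $b\le16$, a repetition picks $z=i$ with probability at least $1/144$. If $b\ge32$, it picks $z\in[i+s_0,i+2s_0]$ with at least this probability, and Lemma 3 then applies to both $(i,z)$ and $(z,j)$. In either case a repetition orders the pair with probability at least $1/576$, whatever happened before. By a union bound over pairs, blocks, and phases, every block finishes by this round, except with probability $\rho/2$.

Let $\ell=\log(nH_m/\rho)$. Up to these rounds, a measurement of accuracy η costs $O(\ell/\eta^2)$ queries, and a call of Compare costs $O(\ell(B\log(2B)+\log n))$. A block therefore costs

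$$O(b\tau\ell^5)=O\Big(\ell^5\sum_{k\in\mathcal K}c_k\Big).$$

Each $k$ is counted for $O(1)$ blocks in each of the $O(\log n)$ phases. ∎

### 4.3 Lower bound

Let $h^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$ be the squared Hellinger distance. Recall that $h^2\le|P-P'|_{\rm tv}\le\sqrt2\,h$. We start with a version of the standard two-point bound.

**Lemma 4.** *Suppose an algorithm halts with an output in a given set with probability at least $\alpha>0$ larger under $D$ than under $D'$. Then its queries $S_1,S_2,\dots$ satisfy*

$$\mathbb E_D\sum_th^2(D_{S_t},D'_{S_t})\ge\alpha^3/16.$$

*Proof.* Abort the algorithm just before the sum would exceed $\alpha^2/8$. Fix its coins and a finite horizon. Induction on the horizon, using $(1-a)(1-a')\ge1-a-a'$, shows that the two transcript distributions have $h^2\le\alpha^2/8$. Their total variation distance is thus at most $\alpha/2$. Average over the coins and let the horizon grow. It follows that the algorithm aborts under $D$ with probability at least $\alpha/2$. ∎

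Next we show that, in an arbitrary slate, two pivots account for almost all the information about an item. Fix $x\in S$ and let its value $u$ vary, with the others fixed. Let $J(u)=\sum_y\dot D_S(y)^2/D_S(y)$ be the Fisher information, where a dot denotes $d/du$. Define

$$\lambda(u)=\frac{w_x}{w(S)-\max_{c\in S\setminus x}w_c}\le1.$$

Let $d(u)$ be the distance from $u$ to the nearer of the levels $\ln w(S\setminus x)+\delta$ and $\max_{c\in S\setminus x}u_c-\delta$.

**Lemma 5.** $J\le30\lambda\,(e^{-d}+1/\theta)$.

*Proof.* Write $W=w(S)$, $\pi_c=w_c/W$, and $p_y=D_S(y)$. Note that $\pi_x\le\lambda$.

Suppose first that $\theta<4$. We can sample $D_S$ by drawing $c$ with probability $\pi_c$, keeping it with probability $1/(1+(\theta-1)(1-\pi_c))$, and otherwise returning $\perp$. The first step has information $\pi_x(1-\pi_x)\le\lambda$. The second is deterministic if $\theta=1$. Otherwise it is a coin whose log-odds has derivative at most λ in absolute value. By data processing, $J\le\lambda+\lambda^2/4$, which suffices.

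Now let $\theta\ge4$, let $t$ be a heaviest item, and put $R=W-w_t$. Define

$$J_1=\frac{\dot p_t^2}{p_t(1-p_t)},\qquad J_2=\sum_{c\in S\setminus t}\frac{\dot p_c^2}{p_c}.$$

We have $1-p_t\ge R/W$, while (1) gives $\sum_{c\in S\setminus t}p_c\le R/(2W)$. Hence $p_\perp\ge(1-p_t)/2\ge\sum_{c\in S\setminus t}p_c$. By Cauchy–Schwarz, $\dot p_\perp^2/p_\perp\le4J_1+2J_2$. So $J\le5J_1+3J_2$.

For $J_2$, we have $|\dot p_x/p_x|\le1$, and $|\dot p_c/p_c|\le\min\{1,2\pi_x\}$ for $c\ne t,x$. By (1), $J_2\le6\pi_x/\theta$.

For $J_1$, the log-odds of $p_t$ is $u_t-\delta-\ln R$. If $x\ne t$, then $\lambda=w_x/R$, and

$$J_1\le\lambda^2e^{-|u_t-\delta-\ln R|}\le\lambda e^{-|u_t-\delta-u|}\le\lambda e^{-d}.$$

If $x=t$, then $J_1\le e^{-|u-\delta-\ln R|}$. This is at most $2\lambda e^{-d}$ when $\pi_x\ge1/2$, and at most $w_x/(\theta R)\le2\lambda/\theta$ otherwise. Adding the bounds proves the lemma. ∎

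The vector $\sqrt{D_S}$ moves at speed $\sqrt J/2$. So moving $u$ across an interval changes $D_S$ by a Hellinger distance of at most $\int\sqrt J\,du$.

**Lemma 6.** *Every slate $S$ of size at most $m$ satisfies $\sum_kc_k\,h^2(D_S,D^{(k)}_S)=O(1)$.*

*Proof.* Write $S=\{s_1<s_2<\cdots\}$ and $R=w(S\setminus s_1)$. Put $\beta_1=\beta_2=1$, and $\beta_l=2w_{s_{l-1}}/R$ for $l\ge3$. Then $\sum_l\beta_l\le4$. We bound each non-zero term by $O(\beta_l)$ for some $s_l\in\{k,k+1\}$, so each $l$ is charged at most twice.

*Exactly one of $k,k+1$ is in $S$.* Call it $x=s_l$. The exchange moves its value across $I_k$. If $l\ge3$, then along the way

$$\lambda(u)\le2e^u/R\le\beta_le^{u-u_k}.\tag{4}$$

In particular, $\lambda\le\beta_l$ for every $l$.

Suppose $r_k>0$. Since $u_{k+1}+\delta\in V$, we have $\Delta_k<\delta$. For $u\in I_k$, both $d(u)$ and δ are then at least

$$\operatorname{dist}(u,V)\ge r_k+\min\{u_k-u,\ u-u_{k+1}\}.$$

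Lemma 5 gives $h\le\sqrt{60\beta_le^{-r_k}}\,\min\{\Delta_k,4\}$, as required.

Suppose $r_k=0$, and use $J\le60\lambda$. If $\Delta_k\le1$, then $h^2\le60\beta_l\Delta_k^2$. If $\Delta_k>1$, then $c_k=1$. In that case use $h^2\le1$ for $l\le2$, and integrate (4) to get $h^2\le240\beta_l$ for $l\ge3$.

*Both are in $S$.* Let $k=s_l$. The exchange swaps $D_S(k)$ and $D_S(k+1)$, whose ratio is at most $e^{2\Delta_k}$. So $h^2\le D_S(k)\min\{1,\Delta_k\}^2$, and $c_kh^2\le e^{r_k}D_S(k)$. This is at most $1$, because $r_k\le\max\{0,\delta-\Delta_k\}$ and $D_S(k)\le\min\{1,e^{\Delta_k-\delta}\}$. For $l\ge3$ it is also at most $\theta D_S(k)\le w_k/R\le\beta_l$. ∎

*Proof of Theorem 2.* Apply Lemma 4 to $D$ and $D^{(k)}$ with $\alpha=1/3$. Multiply by $c_k$ and sum over $k$. The total is $\Omega(H_m)$, and by Lemma 6 each query contributes $O(1)$. ∎

### 4.4 The power of pivots

**Ties versus no ties.** For $\delta=0$, every $r_k$ is zero. Hence a positive threshold never decreases $H_m$.

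**Catalogs that remove the cost of ties.** Let $u_k=-k$ and $\delta\le n/2$. Every $I_k$ contains a simple level, so $H_2=n-1$, and $\tilde O(n)$ pair queries suffice. Neighbors compared directly produce a winner with probability only $O(e^{-\delta})$, and the bound of [12] is $\Omega(n^2)$ here.

**Large slates versus pairs.** Replacing a lower pivot by its heaviest item moves its level by at most $\ln(m-1)$. Thus $H_m\le H_2\le(m-1)H_m$. The factor is attained up to a constant. For large $n$ and $m<n$, take $\theta=n$ and space $n-2$ values evenly in $[0,1]$. Place the other two at $\ln(m-1)+\delta$ and $n^{-2}$ below it. Then $H_m=O(n^4)$, whereas $H_2=\Omega(mn^4)$.

## 5 Learning the choice distributions

In this section δ is known, values may coincide, and queries may have any size. An algorithm *$(K,\epsilon)$-learns* $D$ if it outputs a description of distributions $\hat D_S$ with $|D_S-\hat D_S|_{\rm tv}\le\epsilon$ for all slates of size at most $K$. We assume $2\le K\le n$ and $0<\epsilon\le1/360$. Here $\tilde O$ hides powers of $\log(n/(\epsilon\rho))$, and no dependence on δ.

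**Theorem 3.** *Every δ-MNL can be $(K,\epsilon)$-learned with probability at least $1-\rho$ using*

$$\tilde O\left(n\cdot\min\left\{\frac{\min\{n,\theta\}}{\epsilon^2},\ \frac{K+\sqrt\theta}{\epsilon^6}\right\}\right)$$

*queries.*

**Theorem 4.** *An algorithm that $(K,\epsilon)$-learns every δ-MNL with probability at least $2/3$ makes*

$$\Omega\left(\frac{n\min\{K,\theta\}}{\epsilon^2}+n\min\{n,\sqrt\theta\}\right)$$

*queries in expectation on some instance.*

For $K=n$, the two bounds match at $\tilde\Theta(n\min\{n,\theta\}/\epsilon^2)$. For fixed ε, they match at $\tilde\Theta(n\min\{n,\theta,K+\sqrt\theta\})$. The algorithms use two tools.

**Estimating odds.** Put $x_{ij}=\theta w_j/w_i$ and $x_i(T)=\sum_{j\in T}x_{ij}$. Then $D_S(i)=1/(1+x_i(S\setminus i))$. If $i$ passes the lower pivot $T$ with angle φ, then $X=x_i(T)=\cot^2\varphi$. Suppose $\hat\varphi$ has accuracy $\zeta\le1/(2\sqrt{1+X})$, and let $\hat X=\cot^2\hat\varphi$. Then

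$$\big|\sqrt{\hat X}-\sqrt X\big|=\frac{|\sin(\hat\varphi-\varphi)|}{\sin\varphi\,\sin\hat\varphi}\le2\zeta(1+X).\tag{5}$$

For $M\ge1$ and $\eta\le1$, take $\zeta=\eta/(16\sqrt M)$. With $\tilde O(M/\eta^2)$ queries, this gives

$$|\hat X-X|\le\eta(X+1/M)\ \text{ if }X\le M,\qquad \hat X\ge(1-\eta)M\ \text{ otherwise}.\tag{6}$$

The first bound follows from (5) by treating $X\le1$ and $X\ge1$ separately. The second follows from (5) at $X=M$ and monotonicity. We call this an estimate with *range* $M$ and *error* η.

**Grouping.** Fix $0<g<g'$. Suppose a comparator, given items $i$ and $f$, returns a true statement among $u_i-u_f\ge g$, $u_f-u_i\ge g$, and $|u_i-u_f|\le g'$. Insert the items by binary search into a sorted list of *centers*. An item joins a center's group upon the third answer, and becomes a new center if it never receives that answer. After $O(n\log n)$ comparisons, the centers are at least $g$ apart, and each item is within $g'$ of its center.

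Unless stated otherwise, $g=\ln2$ and $g'=\ln4$. It then suffices to estimate the weight ratio $R$ to within $(R+1)/20$ when $R\le4$, and to return more than $3$ otherwise. We compare the estimate with $1/3$ and $3$.

### 5.1 Small thresholds

**Lemma 7.** *A δ-MNL can be $(n,\epsilon)$-learned with $n\theta\epsilon^{-2}\,\mathrm{polylog}(n\theta/(\epsilon\rho))$ queries.*

*Proof.* Let $\eta=\epsilon/(C\log(2n\theta))$. Group the items, using estimates of $x_{if}$ with range $4\theta$ and error $1/20$. With the same range and error η, estimate the ratio of each item's weight to its center's within a factor $1\pm O(\eta)$.

Let the groups be $G_1,G_2,\dots$, with centers $f_1,f_2,\dots$ in decreasing order. Put

$$q_l=\frac{w_{f_{l+1}}}{w_{f_l}}\le\frac12,\qquad N_l=\sum_{l'>l}|G_{l'}|\,2^{l+1-l'},\qquad M_l=\theta+N_l.$$

Estimate $\theta q_l$ with range $M_l$ and error η. This yields

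$$|\hat q_l-q_l|\le\eta\left(q_l+\frac1{\theta M_l}\right),$$

and the bound is preserved when we clip $\hat q_l$ to $[\eta/(\theta M_l),1/2]$. Output the δ-MNL defined by the estimated ratios. Since $\sum_lM_l\le n\theta+2n$, the cost is as claimed.

We use two stability facts. First, multiplying the weights by factors $1\pm O(\eta)$ does the same to each $D_S(i)$, and so moves $D_S$ by $O(\eta)$. Second, differentiation gives $\sum_{i\in S}|\partial D_S(i)/\partial w_j|\le2\theta/w(S)$.

Fix $S$, and let $G_{l_0}$ be the first group it meets. Replace the $q_l$ by their estimates one at a time, each time rescaling the groups after $G_l$. A replacement with $l<l_0$ has no effect. For $l\ge l_0$, the weights change by at most $4N_l|\hat q_l-q_l|w_{f_l}$ in total, while $w(S)\ge2^{l-l_0}w_{f_l}/4$. So $D_S$ moves by at most

$$32\,\theta N_l\,|\hat q_l-q_l|\,2^{l_0-l}=O(\eta n\theta\,2^{l_0-l}).$$

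It also moves by $O(\eta)$. This follows from the left-hand side if $q_l\le1/(\theta M_l)$, and from the first fact otherwise. Summing over $l$ gives $O(\eta\log(2n\theta))$. Replacing the ratios within groups adds $O(\eta)$. ∎

### 5.2 Halving the threshold

Suppose two items differ by about δ. Then the better one differs by between about $\delta/2$ and $3\delta/2$ from any item within $\delta/2$ of the worse one. Differences in that range can be measured with about $\sqrt\theta$ queries.

**Lemma 8.** *Let $\eta\le1/10$ and $\theta\ge\eta^{-8}$. The angles $\varphi_{ij}$ with which $i$ beats $j$ can all be estimated within η using $n\sqrt\theta\,\eta^{-4}\,\mathrm{polylog}(n/(\eta\rho))$ queries.*

*Proof.* Write $z_{ij}=u_i-u_j-\delta=-\ln x_{ij}$, so that $\varphi_{ij}=\psi(z_{ij})$. Let $\kappa=2\ln(1/\eta)\le\delta/4$. For each pair it suffices either to learn $z_{ij}$ within $3\eta$, or to learn its sign and that $|z_{ij}|\ge\kappa$.

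Put $R=\delta/2+\kappa+1\le\delta$. By (6) with range $e^R$ and error $\eta/4$, we can *read* $z_{ij}$, clipped to $[-R,R]$, to within η. A reading costs $\sqrt\theta\,\eta^{-4}$ queries up to a logarithmic factor. The value $z_{ii}=-\delta$ needs no query. We use $O(n\log n)$ readings.

Group the items with $g=\delta/2-1\ge\delta/4$ and $g'=\delta/2$. Readings of $z_{if}$ and $z_{fi}$ provide the comparator. Then read $z_{if}$ for every item $i$ and every center $f$ within ten positions of the center of $i$. For the other centers, $|z_{if}|\ge R$ and the sign is known.

Call $i$ *visible* from $f$ if its reading has absolute value at most $R-1/2$. In that case $z_{if}$ is known within η.

Let $j$ belong to the group of $f$. If $i$ is not visible from $f$, then $|z_{if}|\ge R-1$. Since $|z_{ij}-z_{if}|\le\delta/2$, we have $|z_{ij}|\ge\kappa$, with the same known sign.

Sort the visible items by their readings; this order errs by at most $2\eta$ in value. Binary search it by the sign of the reading of $z_{ij}$. If some reading has absolute value at most $\kappa+1$, then

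$$z_{i'j}=z_{i'f}-z_{if}+z_{ij}$$

is known within $3\eta$ for every visible $i'$. Otherwise, the search splits the visible items into those with $z_{ij}\ge\kappa$ and those with $z_{ij}\le-\kappa$. ∎

### 5.3 From pairs to slates

Accurate pair probabilities are not enough, because many small odds $x_{ij}$ can add up in a slate. We estimate the small odds precisely for a few items $i$, and transfer them to the others through a common lower pivot.

**Lemma 9.** *Let $\theta>4K$ and $\eta=\epsilon/C$. Given all $\varphi_{ij}$ within η, a further $\tilde O(nK/\epsilon^2)$ queries suffice to $(K,\epsilon)$-learn $D$.*

*Proof.* Shift the given estimates so that $\max\{0,\varphi_{ij}-2\eta\}\le\hat\varphi_{ij}\le\varphi_{ij}$. Let $A_i=\{j\ne i:\hat\varphi_{ij}\ge\pi/4\}$. Then $x_{ij}\le1$ for $j\in A_i$, and $x_{ij}\ge1/2$ otherwise. For $j\notin A_i$, put $\hat x_{ij}=\cot^2\hat\varphi_{ij}$, which may be infinite. We will estimate the remaining odds so that

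$$|\hat x_i(T)-x_i(T)|=O(\eta)\,(1+x_i(T))\quad\text{for all }T\subseteq A_i,\ |T|\le K.\tag{7}$$

*Choosing pivots.* Order $A_i$ arbitrarily, and use estimates with range $4$ and error $1/10$. If $x_i(A_i)$ is estimated below $2$, let $T_i=A_i$. Otherwise, binary search for a prefix $T_i$ estimated at $2$ or more whose predecessor is estimated below $2$. Then $X_i=x_i(T_i)\le4$, and either $X_i\ge1$ or $T_i=A_i$.

Measure $i$ against $T_i$ with accuracy η, and call $i$ *active* if $\hat X_i\ge\eta$. If $T_i$ is empty, $i$ is inactive. By (5), an active item has $X_i\ge\eta/2$. An inactive item has $X_i\le2\eta$, so setting $\hat x_{ij}=0$ on $A_i$ satisfies (7).

*Grouping the active items.* To compare $i$ with a center $f$, note that $f\in T_i$ implies $w_i\ge\theta w_f$. Otherwise, use

$$w_i/w_f=x_f(T_i)/X_i.$$

Estimates with range $8/\eta$ and small constant error provide the comparator. Let $f$ be the center of $i$, and let $\alpha_i=w_f/w_i\in[1/4,4]$. Measuring both items against $T_i$ with accuracy η gives, by (5), an estimate $\hat\alpha_i$ with relative error $O(\eta/\sqrt{X_i})=O(\sqrt\eta)$.

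*Estimating small odds.* Fix $j$, and consider the centers $f$ whose group contains some $i$ with $j\in A_i$. They all have $x_{fj}\le4$, and in particular $f\ne j$. For the $\lceil\log_2(4K/\eta)\rceil$ lightest of them, estimate $x_{fj}$ with range $4K$ and error η. The weights of centers grow by factors of at least two, so the others have $x_{fj}\le\eta/K$; estimate these by zero. In all cases,

$$|\hat x_{fj}-x_{fj}|\le\eta(x_{fj}+1/K).$$

For active $i$ with center $f$, put $\hat x_{ij}=\hat\alpha_i\hat x_{fj}$ on $A_i$. The left side of (7) is then at most

$$O(\eta)(1+x_i(T))+O(\eta/\sqrt{X_i})\,x_i(T).$$

Since $X_i\ge1$ or $x_i(T)\le X_i\le4$, this proves (7). The total cost is $\tilde O(nK/\eta^2)$.

*Prediction.* Put $\hat D_S(i)=1/(1+\hat x_i(S\setminus i))$. To bound the error, first move the angles $\varphi_{ij}$ with $j\notin A_i$ down to their estimates. Along the way their odds stay at least $1/2$, so $F=(1+x_i(S\setminus i))^{-1/2}$ satisfies

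$$\sum_j\left|\frac{\partial F}{\partial\varphi_{ij}}\right|=F^3\sum_j\sqrt{x_{ij}}\,(1+x_{ij})\le3F^3\sum_jx_{ij}^{3/2}\le3.$$

Here the sums run over $j\in S\setminus(A_i\cup\{i\})$. Thus $F$ decreases by at most $6\eta$, and $F^2$ by at most $12\eta\sqrt{D_S(i)}$. By (1) and Cauchy–Schwarz, $\sum_{i\in S}\sqrt{D_S(i)}\le1+\sqrt{2K/\theta}\le2$.

Next replace the odds on $A_i$. By (7), each probability changes by a factor $1\pm O(\eta)$. Altogether, $\sum_{i\in S}|\hat D_S(i)-D_S(i)|=O(\eta)$. Rescale the estimates if their sum exceeds one, and give any remaining mass to $\perp$. ∎

*Proof of Theorem 3.* Let $\eta=\epsilon/C$. For the first bound, use Lemma 7 if $\theta\le4n$. Otherwise measure every pair with accuracy η and apply Lemma 9. For the second bound, use Lemma 7 if $\theta\le\max\{4K,\eta^{-8}\}$, and otherwise use Lemmas 8 and 9. ∎

### 5.4 Lower bound

We prove the two terms of Theorem 4 separately.

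**A tie hides the item that caused it.** Let $\eta=360\epsilon$ and $N=n-1$. Give one item $a$ the weight $\theta(K-1)$. For a uniformly random $z\in\{0,1\}^N$, give each other item $x$ the weight $1+\eta z_x$. For a set $T$ of these other items,

$$D_{T\cup\{a\}}(a)=\frac1{1+w(T)/(K-1)}.$$

Suppose two vectors differ in more than $N/10$ places. Then they differ in the same direction on some $T$ with $(K-1)/20<|T|\le K-1$. The displayed probabilities differ by more than $\eta/180=2\epsilon$. So from a successful output we can decode at least $9/10$ of the bits of $z$, and on average each bit is decoded with probability at least $3/5$.

Let $z^x$ be $z$ with bit $x$ flipped. The probability of reporting the value $z_x$ for bit $x$ is larger under $z$ than under $z^x$ by at least $1/5$, on average over $z$ and $x$. Lemma 4 and Jensen's inequality give

$$\mathbb E\sum_t\sum_xh^2\big(D^z_{S_t},D^{z^x}_{S_t}\big)=\Omega(N).$$

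Now apply Lemma 5 to any slate $S$ and any $x\in S\setminus a$, as $w_x$ ranges over $[1,1+\eta]$. We have $\lambda\le2/(|S|-1)$. The level of the lower pivot $S\setminus x$ is at least δ. The level of the upper pivot either equals $\ln(K-1)$ or is at most $\ln2-\delta$. Hence $e^{-d}\le2/\min\{K-1,\theta\}$. Each query therefore contributes $O(\eta^2/\min\{K,\theta\})$ to the sum, which proves the first term.

**One pair can hide in the catalog.** If $\theta<16$, the first term dominates. Otherwise, let $D$ have all weights equal to one. For $a\ne b$, let $D^{ab}$ instead have $w_a=\sqrt\theta$ and $w_b=1/\sqrt\theta$. Item $a$ wins $\{a,b\}$ with probability at most $1/17$ under $D$, and with probability $1/2$ under $D^{ab}$. So Lemma 4 applies to each of the $n(n-1)$ alternatives with $\alpha=1/3$.

Let $S\ne\{a,b\}$ have size $s$. We claim that

$$|D_S-D^{ab}_S|_{\rm tv}=O\big(1/(s\sqrt\theta)\big).$$

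If $s\le3$, every winning probability in either model is at most $1/\sqrt\theta$. If $s\ge4$, the winning probabilities of $a$ and $b$ are at most $1/((s-2)\sqrt\theta)$. For any other item, the total weight of its rivals changes by at most $\sqrt\theta$ and remains at least $s/4$. Its probability thus changes by $O(1/(s^2\sqrt\theta))$. This proves the claim.

Only the alternatives with $a\in S$ or $b\in S$ affect $S$, and there are at most $2sn$ of them. Therefore

$$\sum_{a\ne b}h^2(D_S,D^{ab}_S)\le2+O(n/\sqrt\theta).$$

The expected number of queries under $D$ is then $\Omega\big(n^2/(1+n/\sqrt\theta)\big)=\Omega(n\min\{n,\sqrt\theta\})$. This completes the proof of Theorem 4. ∎
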